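# Active Learning of Random Symbolic Mealy Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $\Lambda^*_M$ of Irie, Waga, and Suenaga learns a symbolic Mealy automaton with $n$ states and $k$ essential input characters using at most $n+k$ equivalence queries. On their randomly generated targets it uses about $k$, as if the states were found for free. We ask whether this is due to the targets or to the oracle. Let the target have $g$ output characters, let $\ell=\log_g n$, and let $k$ be at most polynomial in $\ell$. We prove that, with high probability, no oracle can force more than $k+(1+o(1))\,\ell\ln\ell$ equivalence queries, even if it knows the target. For $k\ge\ell$, some oracle forces this many, so the bound is sharp, including its constant. The factor $\ln\ell$ appears because the $r$-th essential character can be made to cost about $\ell/r$ further queries. In contrast, with shortest counterexamples, $k$ queries suffice once $k\ge(2+\varepsilon)\ell$.

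## 1 Introduction

*Active automata learning* [1] reconstructs an unknown automaton from output queries and equivalence queries. The latter are the expensive ones, since in applications each of them is simulated by testing.

Irie, Waga, and Suenaga [8] introduced the algorithm $\Lambda^*_M$ for *symbolic Mealy automata (s-MAs)*, building on $\Lambda^*$ [7] and on Niese's algorithm [13]. It has to discover both the $n$ states of the target and its $k$ *essential input characters*, from which the guards are inferred.

Their worst-case analysis shows that these two costs add up: $n+k$ equivalence queries suffice, and a constructed target needs $n/2+k$. Their experiments on random targets show almost exactly $k$ queries, which they attribute to states and characters being found together. The experiments use one particular oracle, however, so they leave the following question open.

> When the target is random, how many equivalence queries can an oracle force?

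There is a natural guess. Every counterexample adds a column to the observation table. With $g$ outputs, a column separates a typical pair of states with probability $1-1/g$. About $2\ell$ columns, where $\ell=\log_g n$, should therefore separate all pairs.

**Contribution: The cost of the states of a random s-MA.** We show that this guess is too small by an unbounded factor. For $\ell\le k\le\ell^{O(1)}$, the answer is
$$k+(1+o(1))\,\ell\ln\ell \;=\; k+\Theta(\log n\,\log\log n).$$

```
  p --a--> pa --a--> ... --a--> pa^j --a--\
                                           o
  q --a--> qa --a--> ... --a--> qa^j --a--/
```
*Fig. 1. Two states merged by $a^{j+1}$. No column $a^ic$ with $i>j$ separates them.*

Fig. 1 shows the reason. A random target has about $n$ pairs of this shape. Suppose that $r$ characters are known and all columns have the form $a^ic$. Only $r(j+1)$ columns can separate such a pair, so some pairs survive as long as $rj$ is below $\ell$. After revealing the $r$-th character $c$, the oracle can use the survivors to spend one query on each of the columns $ac,a^2c,\dots,a^{\ell/r}c$. The total is a harmonic sum.

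The harder part is to prove that no oracle does better. The oracle sees the target before it steers the learner towards a set of columns, and it has too many options for a union bound on a single pair of states. We show that its freedom can protect only a few states. The proof relies on the columns being suffix-closed.

The contributions are the following.

- We bound the number of equivalence queries on random s-MAs for all oracles simultaneously (Theorem 5 and Corollary 6).
- We construct an oracle that attains the bound, however the learner breaks ties (Theorem 7).
- We show that, with shortest counterexamples, the behavior observed in [8] has a threshold at $k=2\ell$ (Proposition 8).

### 1.1 Related Work

*Table 1. Equivalence queries made by $\Lambda^*_M$.*

| | Target | Oracle | Queries |
|---|---|---|---|
| [8] | arbitrary | any | $\le n+k$ |
| [8] | constructed | least counterexample | $\ge n/2+k$ |
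| [8] | random, $n\le80$ | implemented | about $k$ (measured) |
| Cor. 6 | random | any | $\le k+(1+o(1))\ell\ln\ell$ |
| Thm. 7 | random, $k\ge\ell$ | worst | $\ge k+(1-o(1))\ell\ln\ell$ |
| Prop. 8 | random, $k\ge(2+\varepsilon)\ell$ | shortest counterexample | $\le k$ |

Table 1 compares the results with [8], which is the closest work. In [2], Berg et al. measured the performance of L* on random automata. In [9], Kruger et al. proved worst-case lower bounds and reported that single inputs separate the states of many practical models. We know of no earlier sharp bound on the equivalence queries of an L*-style algorithm for random targets.

In [14], Trakhtenbrot and Barzdin show that short words separate the inequivalent states of almost all automata. In [6], David proved that Moore's minimization algorithm takes $O(\log\log n)$ rounds on average. Both results use all words up to a given length. Here the words arrive one at a time and are selected by an adversary. Recent work treats the minimality of random Moore automata [4] and passive learning of random automata [5], without equivalence queries.

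Two ideas in the proofs come from elsewhere. Counting trajectories by their coincidences is the method of Broder and Shamir [3] and of Linial and Puder [10]. Powers of one letter were used by Nicaud [12] to merge the states of a random automaton.

## 2 Preliminaries

We fix integers $g,K\ge2$, let $\ell=\log_g n$, and assume $2\le k\le\ell^K$ throughout. An event holds *with high probability (w.h.p.)* if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on $g$ and $K$.

### 2.1 Random Symbolic Mealy Automata

We use the distribution from the experiments of [8].

**Definition 1 (Random s-MA).** Let $A=\{c_1<\dots<c_k\}\subseteq\mathbb N$ with $c_1=0$, and let $c_{k+1}=\infty$. A *random s-MA* has a set $Q$ of $n$ states and an initial state $q_0$. For every state and every $r\le k$, it has a transition with guard $[c_r,c_{r+1})$. The destination of this transition is uniform in $Q$, and its output is uniform among $g$ output characters. All these choices are independent.

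The elements of $A$ are the essential characters, and we call them *letters*. We write $qw$ for the state reached from $q$ by a word $w$, and we say that $w$ *leads to* $q_0w$. For nonempty $w$, we write $\mathrm{out}(q,w)$ for the last output produced on the way from $q$ to $qw$.

The word $w$ *separates* $p$ and $q$ if $\mathrm{out}(p,w)\ne\mathrm{out}(q,w)$. A set of words *isolates* $q$ if every other state is separated from $q$ by a word in the set.

### 2.2 The $\Lambda^*_M$ Algorithm for Learning s-MAs

The observation table has a prefix-closed set $S\cup R$ of words. Its *columns* are the characters in a set $\Sigma_E$ and the longer words in a set $E$. The *row* of $w$ lists $\mathrm{out}(q_0w,e)$ for all columns $e$. Initially, $S=\{\epsilon\}$, $R=\Sigma_E=\{c_1\}$, and $E=\emptyset$. The learner repeatedly performs the first applicable operation below.

1. `makeClosed` moves a word from $R$ to $S$ if no word of $S$ has its row.
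2. `makeConsistent` takes words $w_1,w_2$ with equal rows, a character $x$ with $w_1x,w_2x\in S\cup R$, and a column $e$ on which the rows of $w_1x$ and $w_2x$ differ. It adds $xe$ to $E$.
3. `makeEvidenceClosed` adds to $R$ a missing word $sx$ with $s\in S$ and $x\in\Sigma_E$.
4. `makeOutputClosed` adds to $\Sigma_E$ a new character that occurs in a word of the table.

The rows of $S$ are thus always distinct. When no operation applies, the learner submits a hypothesis with state set $S$. On $x\in\Sigma_E$, the state $s$ outputs $\mathrm{out}(q_0s,x)$ and moves to the word of $S$ with the same row as $sx$. Any other input is treated as the largest member of $\Sigma_E$ below it. If the oracle returns a counterexample, its missing prefixes are added to $R$.

We use one theorem of [8], *symbolic compatibility*: the hypothesis is correct on $we$ for every $w\in S\cup R$ and every column $e$.

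As in [8], oracles return counterexamples in $A^+$. We place no other restriction on them. A *run* is an execution with any such oracle and any resolution of the choices in the four operations.

## 3 Query Complexity for Random s-MAs

### 3.1 Columns and Ladders

We first reduce the counting of queries to the counting of columns. Full proofs of all statements are in Appendix A.

**Lemma 2 (Progress).** At least one column is added between any two consecutive equivalence queries. Hence a run makes at most $|\Sigma_E|+|E|$ equivalence queries, where the sets are those of the final table.

The next notion describes how $E$ can grow, in terms of the target alone.

**Definition 3 (Ladder).** Let $e_1,\dots,e_M\in A^+$ have length at least two, and let $F_t$ be the set of nonempty suffixes of $e_1,\dots,e_t$. The sequence is a *ladder* if, for every $t$:

- removing the first letter of $e_t$ leaves a letter or an earlier word of the sequence; and
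- some pair $(p_t,q_t)$ of states is separated by $e_t$, but by no word of $F_{t-1}$ and no proper suffix of $e_t$.

In every run, the words added to $E$ form a ladder: take for $p_t$ and $q_t$ the states to which $w_1$ and $w_2$ lead in `makeConsistent`.

For the lower bound, we must prevent the learner from finding columns without a query. A table is *settled* if every word of $R$ that has a one-letter extension in the table leads to a state isolated by the columns. The initial table is settled.

**Lemma 4 (Settled Tables).**

1. `makeConsistent` does not apply to a settled table, and the other operations keep a table settled.
2. Suppose that all nonempty proper prefixes of $w\in\Sigma_E^*$ lead to states isolated by the columns. Then the hypothesis reaches on $w$ a state $s$ such that no column separates $q_0s$ from $q_0w$.

### 3.2 Upper and Lower Bounds

Our main theorem concerns all ladders at once.

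**Theorem 5 (Ladder Length).** W.h.p., every ladder of a random s-MA has length at most $(1+o(1))\,\ell\ln\ell$.

*Proof (Sketch).* Consider a suffix-closed set of at least $3\ell$ columns. Apart from a few exceptions, each unseparated pair is merged by a word $u$ that is a prefix of all but about $\ell$ columns. Suffix-closedness then forces $u$ to be a power of one letter $a$.

If $s$ columns have exactly $j$ leading $a$'s, their suffixes include $js$ columns with fewer. A pair separated by such a column is not merged by $a^j$, so $js$ is at most about $\ell$. Summing over $j$ gives the bound. Pairs merged by two words with different first letters are counted separately. ∎

Lemma 2 and Theorem 5 give the first claim below. The second follows because the table has at most $1+nk+mz$ words and at most $z$ columns.

**Corollary 6 (Query Complexity of $\Lambda^*_M$).** W.h.p., every run makes at most $z=k+(1+o(1))\,\ell\ln\ell$ equivalence queries. It makes $O((nk+mz)z)$ output queries, where $m$ is the length of its longest counterexample.

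Since Theorem 5 is a statement about the target, it also bounds the number of suffixes added by the consistency check of Niese's algorithm for ordinary Mealy automata.

**Theorem 7 (Lower Bound).** Fix $0<\gamma\le1$ and let $k\ge\ell^\gamma$. W.h.p., there is an oracle against which every run makes at least $k+(\gamma-o(1))\,\ell\ln\ell$ equivalence queries.

For $\gamma=1$, this matches Corollary 6. For smaller $\gamma$, the term $\ell\ln\ell$ is still of the right order.

## 4 Comparison with the Experiments

The oracle of Theorem 7 withholds letters. An oracle that returns shortest counterexamples cannot do so.

**Proposition 8 (Shortest Counterexamples).** Fix $\varepsilon>0$.

1. If $k\ge(2+\varepsilon)\ell$, then w.h.p. every run with shortest counterexamples ends with $E=\emptyset$ and makes at most $k$ equivalence queries.
2. If $k\le(2-\varepsilon)\ell$, then w.h.p. no run ends with $E=\emptyset$.

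The experiments of [8] use $g=3$, $n\le80$, and $k\ge10$. Since $2\log_3 80<8$, all their configurations lie above the threshold. The only two with a nonzero average of $|E|$ have $k=10$, for which the threshold corresponds to $n=243$. Our results are asymptotic, so this agreement is only indicative.

The target and the oracle therefore both matter. Randomness of the target lowers the cost of the states from $n$ to $\ell\ln\ell$. Removing the rest depends on the oracle. For $k=\lceil3\ell\rceil$, the same target costs $O(\log n)$ queries with one oracle and $\Omega(\log n\log\log n)$ with another.

## 5 Conclusions and Future Work

We determined how many equivalence queries an oracle can force $\Lambda^*_M$ to make on a random s-MA with $\ell\le k\le\ell^{O(1)}$. The main term beyond $k$ comes from an interaction between characters and states: each new character can reopen the search for states.

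For constant $k$, the upper bound holds, but we have not proved that it is tight. We also have not determined the exact count for shortest counterexamples below the threshold $k=2\ell$.

## A Omitted Proofs

Throughout the appendix, $n$ is sufficiently large.

### A.1 Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Suppose that no column is added between two consecutive queries. The rows do not change, so each state of the old hypothesis keeps its transitions and outputs. The two hypotheses therefore agree on all words.

The counterexample has the form $wx$ with $w$ in the table. Moreover, $x\in\Sigma_E$, because `makeOutputClosed` does not apply. By symbolic compatibility, the new hypothesis is correct on $wx$, a contradiction. The count follows because the run starts with one column. ∎

*Proof of Lemma 4.* Let distinct words $w_1,w_2$ have equal rows, and let both have extensions in the table. One of them is in $R$, so it leads to an isolated state. Hence both lead to the same state, and `makeConsistent` cannot use them. The other operations extend only words of $S$, and adding columns preserves isolation.

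The second claim follows by induction on $w$. At each proper prefix $v$, the hypothesis is in a state $s$ with $q_0s=q_0v$, either because $v=\epsilon$ or by isolation. ∎

### A.2 Proof of Theorem 5

Fix $0<\varepsilon<1/10$. We first introduce the objects to be counted.

A *column set* is a nonempty set $F\subseteq A^+$ of at most $\ell^2$ words that is closed under nonempty suffixes. We write $e^-$ for $e$ without its last letter. A nonempty word *covers* $e$ if it is a prefix of $e^-$. Let
$$\rho=\rho(F)=\min_{a\in A}\ |\{e\in F: a\text{ does not cover }e\}|.$$
Every nonempty word leaves at least $\rho$ columns uncovered. Given a letter $a$, each column is uniquely $a^je_0$, where $e_0$ is a column not covered by $a$. We call $j$ its *level* and $e_0$ its *root*.

A *twin* is a pair of distinct states that no column of $F$ separates. Let $T_p$ be the labeled graph of the states and transitions met when the words $e^-$, $e\in F$, are read from $p$. For a list $\mathcal P$ of pairs of distinct states, the states in these pairs are the *start states*, and $G(\mathcal P)$ is the union of their graphs $T_p$. For any graph, $\chi$ denotes the number of vertices minus the number of edges.

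The *end* of a column $e=e^-x$ from $p$ is $(pe^-,x)$. The column is *live* for a pair $(p,q)$ if $pe^-\ne qe^-$. In that case, we join its two ends by a *link* and call them *live ends*. Let $\mathrm{rk}(\mathcal P)$ be the size of a spanning forest of the links of all pairs in $\mathcal P$. It is at least half the number of live ends. Define
$$\Phi(\mathcal P)=\mathrm{rk}(\mathcal P)-\ell\,\chi(G(\mathcal P)).$$

The *pattern* of $\mathcal P$ is the isomorphism type of $G(\mathcal P)$ with its listed start states. It determines $\Phi$. For a fixed $F$ and a fixed pattern with $v$ vertices and $f$ edges,
$$\mathbb E[\text{number of lists of twins with this pattern}]\le n^{v}\,n^{-f}\,g^{-\mathrm{rk}}=g^{-\Phi}.\tag{1}$$

**Lemma 9.** There are at most $\ell^{O(\rho)}$ column sets with a given value of $\rho$. Moreover, there is a constant $C$ such that w.h.p.
$$\Phi(\mathcal P)\le C\,(\rho(F)+|\mathcal P|)\ln\ell\tag{2}$$
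for every column set $F$ and every list $\mathcal P$ of at most $\ell$ twins.

*Proof.* To describe $F$, give a letter attaining $\rho$ and list the roots by increasing length. For each root, give its first letter, its remainder, and the highest level at which it occurs. The remainder is empty or is a column already described. Each root thus has at most $k(\ell^2+1)\ell^2$ descriptions.

To describe a pattern with $r\le\ell$ pairs, reveal the start states and then the transitions in a fixed order. There are at most $\ell^6$ revelations, and exactly $y=2r-\chi$ of them give a vertex seen before. Their times and values determine the pattern. Hence at most $\ell^{12y}$ patterns have given $r$ and $y$.

Sum (1) over all $\rho,r\ge1$ and $y\ge0$. For a large constant $C'$, w.h.p. no list of twins has $\Phi>C'(\rho+r+y)\ln\ell$. Finally, $y=2r-\chi\le2r+\Phi/\ell$, and rearranging gives (2). ∎

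From now on, we assume (2). *Mark* the start states of $G(\mathcal P)$ and all vertices of in-degree at least two. Every unmarked vertex has in-degree one and is reachable from a start state. The vertices are therefore partitioned into out-trees rooted at the marked vertices. An edge into a marked vertex is an *exit* of the tree containing its tail.

**Lemma 10.** The number of exits is the number of marked vertices minus $\chi$. If the tree of a start state has at most one exit, it contains at least $\rho$ live ends.

*Proof.* The edges other than exits correspond to the unmarked vertices, which gives the first claim.

If the tree of $p$ has at most one exit, at least $\rho$ columns $e$ have $e^-$ staying inside it when read from $p$. Their ends are distinct. They are live, because the paths of a word from two distinct states first coincide at a vertex of in-degree at least two. ∎

The next lemma shows that the choice of $F$ can produce unlikely twins only on a few states.

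**Lemma 11.** Let $|F|\ge3\ell$ and $\rho\le4\ell$. There is a set $Z(F)$ of at most $\sqrt\ell$ states with the following property. Every list of one or two twins, none of which is contained in $Z(F)$, has $\Phi<\varepsilon\ell$.

*Proof.* If $\rho\le\ell/\ln^2\ell$, then $Z(F)=\emptyset$ works by (2). Otherwise, let $\theta=\min(\varepsilon\ell,\rho)\ge\ell/\ln^2\ell$.

Take a longest list $\mathcal P$ of at most $\ell$ twins with $\Phi(\mathcal P)\ge\theta|\mathcal P|/2$, possibly the empty list. By (2), $|\mathcal P|=O(\ln^3\ell)$. By maximality, appending one or two twins raises $\Phi$ by less than $\theta$.

Let $G=G(\mathcal P)$. A twin $(p,q)$ *touches* $G$ if $T_p\cup T_q$ shares a vertex with $G$. Let $Z(F)$ consist of the states of the touching twins. Since $\Phi$ is additive over disjoint graphs, the stated property holds. It remains to bound $|Z(F)|$.

We first claim that each state of a touching twin $(p,q)$ lies in $G$ or has positive in-degree in $G'=G\cup T_p\cup T_q$. Suppose that $q$ does neither, so that $q\notin G\cup T_p$. We show that appending $(p,q)$ raises $\Phi$ by at least $\theta$.

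*Case 1: $T_p$ meets $G$.* Let $H=G\cup T_p$. Since $T_p$ is connected, $\chi(H)\le\chi(G)$. Traverse the prefix tree of the words $e^-$ from $q$. Stop a branch whenever it reaches $H$ or a vertex already visited, and let $\xi$ be the number of stops. Each remaining edge of $T_q$ adds at most one vertex, so $\chi(G')\le\chi(G)+1-\xi$.

The columns that are not stopped have distinct ends from $q$, all outside $H$, while their ends from $p$ lie in $H$. Each of them raises $\mathrm{rk}$ by one. Thus $\Phi$ rises by at least $|F|-\ell$ if $\xi=0$, by at least $\rho$ if $\xi=1$, and by at least $\ell$ if $\xi\ge2$.

*Case 2: $T_p$ misses $G$ and $p\notin T_q$.* Then $T_q$ meets $G$ and $p\notin G\cup T_q$. The argument of Case 1 applies with $p$ and $q$ exchanged.

*Case 3: $T_p$ misses $G$ and $p\in T_q$.* Then $q$ is the only new vertex of in-degree zero, and some new edge enters $G$. Hence $\chi(G')\le\chi(G)$. If the inequality is strict, $\Phi$ rises by at least $\ell$. Otherwise, all new vertices have in-degree at most one. Since $p$ is reachable from $q$, the graph $T_p$ is then a tree, and all columns are live. This gives $|F|$ new live ends, so $\Phi$ rises by at least $|F|/2$.

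This proves the claim. Now suppose $|Z(F)|>\sqrt\ell$. Append at most $\lceil\sqrt\ell\rceil$ touching twins to $\mathcal P$ so that the set $U$ of start states has size at least $\sqrt\ell$. The resulting list has $\Phi=O(\ell\ln\ell)$ by (2), and hence $\chi\ge-O(\ln\ell)$.

By the claim, every vertex of in-degree zero is a start state of $\mathcal P$, so there are $O(\ln^3\ell)$ of them. Since $\chi=\sum_v(1-\mathrm{indeg}(v))$, both $|\chi|$ and the number of vertices of in-degree at least two are $O(\ln^3\ell)$. In particular,
$$\mathrm{rk}=\Phi+\ell\chi=O(\ell\ln^3\ell).$$

By Lemma 10, there are at most $|U|+O(\ln^3\ell)$ exits. So at least $|U|/3$ start states have at most one exit, and their trees are disjoint. Lemma 10 now gives
$$\mathrm{rk}\ge\rho|U|/6\ge\ell^{3/2}/(6\ln^2\ell),$$
a contradiction. ∎

We next describe the remaining twins. Let $u,u'$ be words with different first letters, each covering some column. Take two copies of the prefix tree of the words $e^-$, rooted at $p$ and $q$. Identify their subtrees at $u$, and likewise at $u'$. We call this pattern a *diamond*.

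A diamond has $\chi=0$, and its links form a matching. Its value of $\Phi$ is therefore the number $b(u,u')$ of columns covered by neither $u$ nor $u'$.

**Lemma 12.** Let $|F|\ge3\ell$, and let $(p,q)$ be a twin with $\Phi<\varepsilon\ell$. Then one of the following holds.

- (a) Some word $u$ with $pu=qu$ covers all but at most $(1+\varepsilon)\ell$ columns.
- (b) We have $\chi=0$, and there are fewer than $2\varepsilon\ell$ live ends.

If moreover $\rho\ge3\ell$, then the pattern of $(p,q)$ is a diamond.

*Proof.* We have $\chi\ge0$, and $\chi=0$ gives (b). Suppose $\chi\ge1$. If $T_p$ and $T_q$ were disjoint, one of them would be a tree, giving $\mathrm{rk}\ge|F|$ and $\Phi\ge\ell$. So the graph is connected, $\chi=1$, and its underlying undirected graph is a tree.

The ends from $p$ are then distinct, as are those from $q$. If all columns were live, we would have $\mathrm{rk}\ge3\ell/2$, which is too large. So some column is covered by a word $u$ with $pu=qu$, and we take a shortest such $u$.

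The two paths labeled $u$ enter $pu$ by different edges, so deleting $pu$ separates $p$ from $q$. A column not covered by $u$ has one end on each side. The links of these columns form a matching, and $\mathrm{rk}<(1+\varepsilon)\ell$ gives (a).

Now let $\rho\ge3\ell$. Then (a) is impossible, so (b) holds. By Lemma 10, each of $p,q$ has at least two exits, and the number of exits equals the number $\nu$ of marked vertices. Thus $\nu\ge4$. Each marked vertex other than $p,q$ receives at least two exits, so $\nu\ge2(\nu-2)$.

Hence $\nu=4$. The other two marked vertices $y,y'$ have in-degree two and no exits, and each of $p,q$ has exactly two exits. Every end is thus reached from $p$ by at most two columns, so fewer than $4\varepsilon\ell<\rho$ columns are live.

The columns that are not live therefore do not all start with the same letter. So there are prefix-minimal words $u,u'$ with different first letters, each covering a column, such that $pu=qu$ and $pu'=qu'$. Their four paths use the four exits, which makes the pattern a diamond. ∎

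**Lemma 13.** Let $t_0=\lceil\ell\ln\ell/\sqrt{\ln\ln\ell}\,\rceil$. W.h.p., the following holds for every column set with $3\ell\le\rho\le4\ell$ in which no word has $10\ell$ consecutive equal letters. There are no $t_0$ twins whose graphs are pairwise disjoint diamonds with $b<\varepsilon\ell$.

*Proof.* Fix $F$. Call the words $\{u,u'\}$ of a diamond *admissible* if $b=b(u,u')<\varepsilon\ell$. Each of them then covers at least $\rho-b>2\ell$ columns.

A word of any other admissible pair therefore covers a column that $u$ or $u'$ also covers. It follows that all admissible pairs have the same two first letters, and that their words with a given first letter form a chain under the prefix order. So at most two words of each length occur.

Let $|u|\le|u'|$. The set $F$ has a column of each length $1,\dots,|u|$, and neither word covers these. Hence $|u|\le b$.

Next, take a column covered by $u'$. Its suffixes of length at most $|u'|$ are not covered by $u'$, so all but $b$ of them start with the first letter of $u$. Its last $|u'|$ letters thus consist of at most $b+1$ runs of that letter and at most $b$ other letters. Hence $|u'|\le11\ell(b+1)$, and
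$$\mu:=\sum_{\{u,u'\}\text{ admissible}}g^{-b(u,u')}\le\sum_{b\ge1}2b\cdot22\ell(b+1)\,g^{-b}=O(\ell).$$

By (1), the expected number of families of $t_0$ disjoint such twins is at most
$$\mu^{t_0}/t_0!\le\exp\bigl(-(1-o(1))\,\ell\ln\ell\,\sqrt{\ln\ln\ell}\,\bigr).$$
By Lemma 9, there are only $\exp(O(\ell\ln\ell))$ choices of $F$. ∎

**Theorem 5 (recalled).** *W.h.p., every ladder has length at most $(1+o(1))\,\ell\ln\ell$.*

*Proof.* Assume the events of Lemmas 9 and 13, and let $e_1,\dots,e_M$ be a ladder. Step $t$ adds $e_t$, and possibly its last letter, to $F_{t-1}$. Hence $t\le|F_t|\le2t$, and $\rho(F_t)$ grows by at most two per step.

Let $t^*$ be the last $t\le\min(M,2\ell\ln\ell)$ with $\rho(F_t)<3\ell$. Define levels using a letter $a$ that attains $\rho(F_{t^*})$. Each level of $F_{t^*}$ then has fewer than $3\ell$ columns.

*The steps up to $t^*$.* Let $d=\lceil\ell^{2/3}\rceil$. For a step $6\ell<t\le t^*$, let $F=F_{t'}$, where $t'$ is the largest multiple of $d$ below $t$. Then $|F|\ge5\ell$, $|F_t\setminus F|\le2d$, and $(p_t,q_t)$ is a twin for $F$.

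Call the step *exceptional* if $p_t,q_t\in Z(F)$. Such a step strictly refines the partition of $Z(F)$ by the columns. Each $F$ therefore accounts for at most $\sqrt\ell$ exceptional steps, and there are $o(\ell)$ in total.

Consider a nonexceptional step with $e_t=a^je_0$ of level $j\ge20$, and write $(p,q)=(p_t,q_t)$. Let $s$ be the number of columns of level $j$ in $F_t$. We claim that
$$js\le(1+2\varepsilon)\ell.\tag{3}$$
By suffix-closedness, $F_t$ has at least $s$ columns at each level below $j$. Also $pa^j\ne qa^j$, because $e_t$ separates $p$ and $q$. We apply Lemmas 11 and 12 to $F$.

In case (a), the word $u$ covers more than $3\ell$ columns. A word that is not a power of $a$ covers columns of only one level, so $u=a^i$. Since $pu=qu$, we have $i>j$. Thus $u$ covers no column of level below $j$. This gives $js-2d\le(1+\varepsilon)\ell$, and (3) follows.

In case (b), consider the orbits of $p$ and $q$ under $a$, with the output $x\mapsto\mathrm{out}(x,e_0)$. They form a Moore machine in which the shortest word distinguishing $p$ and $q$ has length $j$. Distinguishable states of an $N$-state Moore machine are distinguished by a word of length below $N$ [11]. So one of the orbits, say that of $p$, has at least $j/2$ states.

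The states $pa^i$, for the levels $i<j/2$ that occur in $F$, thus form a simple path in $T_p\cup T_q$. Extend it to a spanning out-forest rooted at $p$ and, if necessary, at $q$. Since $\chi=0$, the forest omits at most two edges.

Let $B_i$ consist of $pa^i$ and its descendants in the forest through edges leaving $pa^i$ with labels other than $a$. These sets are disjoint, so at most four of them contain an endpoint of an omitted edge. For every other $i$, the columns of level $i$ have distinct ends in $B_i$. These columns are live, because $pa^i\ne qa^i$ and no vertex of $B_i$ has in-degree above one. Hence
$$2\varepsilon\ell>(j/2-4)s-2d\ge0.3\,js-2d,$$
which again gives (3).

By (3), at most $(1+2\varepsilon)\ell/j$ of these steps have level $j$, and none has level above $2\ell$. The first $6\ell$ steps, the steps of level below 20, and the exceptional steps number $O(\ell)$. Therefore
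$$t^*\le(1+2\varepsilon)\,\ell\ln\ell+O(\ell).$$

*The remaining steps.* Suppose $M>t^*$, and let $F=F_{t^*+1}$. Since $t^*+1\le2\ell\ln\ell$, we have $3\ell\le\rho(F)\le4\ell$.

We check the condition on runs in Lemma 13. A run of a letter other than $a$ gives as many columns of level zero, so its length is at most $3\ell+2$. A column of level above $2\ell$ comes from one of the first $6\ell$ steps, an exceptional step, or step $t^*+1$. The levels of $F$ form an initial segment, so the highest is at most $8\ell+o(\ell)$. Hence no run of $a$ has length $10\ell$ either.

Each later step separates a different twin for $F$. At most $\sqrt\ell$ of these steps use a twin inside $Z(F)$. By Lemmas 11 and 12, the other twins are diamonds with $b<\varepsilon\ell$.

A diamond has exactly one undirected cycle, and its two start states are the vertices of that cycle with no incoming cycle edge. Different twins thus have different cycles. If two of these diamonds shared a vertex, their union would have $\chi\le-1$ and $\Phi\ge\ell$, contrary to Lemma 11. They are therefore disjoint, and Lemma 13 gives
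$$M\le t^*+1+\sqrt\ell+t_0\le(1+2\varepsilon+o(1))\,\ell\ln\ell.$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 7

We use two elementary facts about uniformly random transitions.

**Lemma 14.**

1. Let $Y\subseteq Q$, and draw $N\le n$ independent uniform states. At least $N|Y|/(4n)$ elements of $Y$ are drawn, except with probability $\exp(-\Omega(N|Y|/n))$.
2. Let $I\subseteq Q$ have size at least $n-n/\ell^2$ and be independent of the transitions on two given letters. W.h.p., at least $n/10$ states of $I$ can be reached from $q_0$ on these letters by paths that stay in $I$ after leaving $q_0$.

*Proof.* For the first claim, until half of $Y$ has been drawn, each draw gives a new element of $Y$ with probability at least $|Y|/(2n)$. Apply the Chernoff bound.

For the second, search from $q_0$, continuing only from new states of $I$. The search gets stuck after $t$ transitions only if fewer than $t/2$ of them found such a state. W.h.p., the first $\lceil\ell\rceil$ transitions all do. Until $n/10$ states are found, each later transition does so with probability at least $0.8$. The remaining failure probability is $\sum_{t\ge\ell}e^{-\Omega(t)}=o(1)$. ∎

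Fix $0<\varepsilon<1$ and set
$$a=c_1,\qquad h=\lfloor\ell-5\log_g\ell\rfloor,\qquad r_0=\lceil\ln^2\ell\rceil,\qquad B=\{a,\dots,a^h\}\cup\{c_2,\dots,c_{r_0}\}.$$
A *stage* is a pair $(r,j)$ with $r_0<r\le k$, $j\ge1$, and $r(j+1)\le(1-\varepsilon)\ell$. A *fork* for this stage is a pair $(p,q)$ as in Fig. 1 such that:

- the states $pa^i,qa^i$ for $0\le i\le j$ are all distinct, and $pa^{j+1}=qa^{j+1}$; and
- among the words $a^ic_s$ with $i\le j$ and $s\le r$, exactly $a^jc_r$ separates $p$ and $q$.

The fork is *clean* if, for each $i\le j$, the set $B$ separates $pa^i$ from all states other than $pa^i$ and $qa^i$. Since $B$ does not separate these two states, the condition is symmetric in $p$ and $q$.

**Lemma 15.** W.h.p., every stage has a clean fork $(p,q)$ and words $w_p,w_q\in\{c_2,c_3,c_4\}^+$ leading to $p$ and $q$, all of whose nonempty proper prefixes lead to states isolated by $B$.

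*Proof.* We first find many forks. Make $\lfloor n/\ell^3\rfloor$ attempts to follow an $a$-path of $\lceil\ell\rceil$ states from an unseen state. Abandon an attempt when it lands on a seen state. Only $O(n/\ell^2)$ states are ever seen, so each attempt succeeds with conditional probability $1-O(1/\ell)$. W.h.p., at least half succeed.

The $a$-transitions of the last states of these paths are still unrevealed. Split the paths into two halves. Apply Lemma 14(1) to the first half with $Y=Q$, and then to the second half with $Y$ the set of states just drawn. W.h.p., this gives at least $n/\ell^7$ disjoint pairs of paths that merge at the next step.

For a stage $(r,j)$, the last $j+1$ positions of each such pair form a fork independently, with probability
$$\pi=(g-1)g^{-r(j+1)}\ge n^{\varepsilon-1}.$$
There are at most $\ell^2$ stages. By the Chernoff bound, w.h.p. each has at least $n\pi/(2\ell^7)$ disjoint forks.

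Next, we count the forks that are not clean, in the unconditioned probability space. A given pair is a fork with probability at most $\pi/n$. Condition on this, and reveal its two $a$-paths for $j+h$ steps, together with their outputs on $a$. This involves $O(\ell)$ states.

From any other state, the next $h$ steps on $a$ meet these states or repeat a state with probability $O(\ell^2/n)$. Otherwise, the outputs along the path are fresh, and they match those from $pa^i$ with probability $g^{-h}=O(\ell^5/n)$. So in expectation, $O(\ell^5)$ states agree with $pa^i$ on $a,\dots,a^h$.

Each such state other than $pa^i,qa^i$ also agrees with $pa^i$ on $c_2,\dots,c_{r_0}$ with conditional probability $g^{1-r_0}$. Indeed, the fork condition ties these outputs only between states at equal positions. The expected number of forks that are not clean is therefore
$$O(n\pi\ell^6g^{-r_0})=n\pi\,\ell^{-\omega(1)}.$$
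By Markov's inequality, w.h.p. every stage has at least $n^{\varepsilon/2}$ disjoint clean forks. The same computation for a single state shows that w.h.p. the set $I$ of states isolated by $B$ has size at least $n-n/\ell^2$.

All of this depends only on the outputs and the $a$-transitions. Lemma 14(2), with the letters $c_2,c_3$, gives $n/10$ states reachable through $I$. Split them into two halves and reveal their $c_4$-transitions.

By Lemma 14(1), the first half reaches the first states of $\Omega(n^{\varepsilon/2})$ clean forks of a given stage. The second half then reaches the second state of one of these forks. The failure probability is $\exp(-\Omega(n^{\varepsilon/2}))$ per stage. ∎

**Theorem 7 (recalled).** *If $k\ge\ell^\gamma$, then w.h.p. some oracle forces $k+(\gamma-o(1))\,\ell\ln\ell$ equivalence queries.*

*Proof.* Let $L_0=\lfloor\sqrt n/\ell\rfloor$ and $o_i=\mathrm{out}(q_0,a^i)$. Call $o_{i+1}\cdots o_{i+h}$ the *block* at position $i$.

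W.h.p., the states $q_0a^i$ with $i\le2L_0$ are distinct. Given this, their outputs are independent and uniform, and the following hold w.h.p.

- (i) Two blocks at distinct positions at most $L_0/2$ are equal. This is the birthday bound for disjoint blocks, since $(L_0/h)^2g^{-h}\to\infty$.
- (ii) No block at a position in $[L_0-\ell,L_0+\ell]$ equals an earlier block. The failure probability is $O(\ell L_0g^{-h})$.
- (iii) For each $r\ge2$, some $i\le L_0$ has $\mathrm{out}(q_0a^i,c_r)\ne\mathrm{out}(q_0a^i,c_{r-1})$.

Assume these events and Lemma 15. The oracle uses three kinds of counterexamples.

*The first counterexample.* The first hypothesis has at most $g$ states, so its outputs on the words $a^L$, $L>g$, have a period of at most $g$. By (ii), it is wrong on some $a^L$ with $L_0\le L\le L_0+\ell$. The oracle returns this word.

Consider the first moment afterwards at which neither of the first two operations applies. The table consists of $a^0,\dots,a^L$, with columns $a,\dots,a^{h'}$. If $a^i$ and $a^{i'}$ have equal rows, with $i<i'$, then so do $a^{i+t}$ and $a^{i'+t}$ for all $t\le L-i'$.

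If $h'\le h$, then (i) supplies such a pair, and the block at $L-h$ equals an earlier one. This contradicts (ii), so $h'>h$. Now any two equal rows would make the block at $L$ equal an earlier one. Hence all rows are distinct, and $a^0,\dots,a^L\in S$. The table is settled.

*Revealing a letter.* Suppose that the table is settled and $\Sigma_E=\{c_1,\dots,c_{r-1}\}$. The hypothesis treats $c_r$ as $c_{r-1}$, and it is correct on $a^ic_{r-1}$ for $i\le L_0$. By (iii), some $a^ic_r$ is a counterexample. All its proper prefixes are in $S$, so the table stays settled and gains only the column $c_r$.

*Playing a stage.* After revealing $c_r$, the oracle plays the stages $(r,1),(r,2),\dots$ in order, and then reveals the next letter. We show inductively that before stage $(r,j)$ the table is settled, and its columns consist of

- the words $c_r,ac_r,\dots,a^{j-1}c_r$; and
- some words $a^ic_s$ with $s<r$, including all of $B$.

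Take $(p,q)$, $w_p$, and $w_q$ from Lemma 15. No current column separates $p$ and $q$. By Lemma 4(2), the hypothesis reaches the same state on $w_p$ and $w_q$. So one of $w_pa^jc_r$ and $w_qa^jc_r$ is a counterexample. By symmetry, assume it is the first. The oracle returns it.

For $1\le i\le j$, the state $pa^i$ is isolated: the column $a^{j-i}c_r$ separates it from $qa^i$, and $B$ separates it from all other states. Hence the only word of $R$ at which the table can fail to be settled is $w_p$. Since $p$ is not isolated and the table was settled before, its only extension is then $w_pa$.

Any application of `makeConsistent` must therefore use $w_p$, the letter $a$, and, by cleanness, a word leading to $q$. It adds a word $ae$ that separates $p$ and $q$, where $e$ is a current column. The only such word is $a^jc_r$.

The counterexample contains no new letter, so Lemma 2 shows that this column is indeed added. Afterwards $p$ is isolated and the table is settled, so no further column is added. This completes the induction.

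*Counting.* The first counterexample and the letters $c_2,\dots,c_k$ take $k$ queries, and every stage takes one more. The number of stages is at least
$$\sum_{r_0<r\le\ell^\gamma}\Bigl(\frac{(1-\varepsilon)\ell}{r}-2\Bigr)=(1-\varepsilon)(\gamma-o(1))\,\ell\ln\ell.$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 8

*Part 1.* Let $D$ consist of $c_1$ and all $c_r$ with $\mathrm{out}(q_0,c_r)\ne\mathrm{out}(q_0,c_{r-1})$. Each $c_r$ with $r\ge2$ lies in $D$ independently, with probability at least $1/2$. So w.h.p. $|D|\ge(1+\varepsilon/3)\ell$.

W.h.p., the states $q_0c$ for $c\in A$ are distinct and differ from $q_0$. Their outputs are then independent of $D$. Union bounds give the following w.h.p.

- The set $D$ isolates every $q_0c$. The failure probability is at most $kng^{-|D|}$.
- For every $r\ge2$, some $q_0c$ has different outputs on $c_r$ and $c_{r-1}$. The failure probability is at most $kg^{-k}$.
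- The set $A$ isolates every state. The failure probability is at most $n^2g^{-k}$.

If $c_r\notin\Sigma_E$, the hypothesis treats $c_r$ and $c_{r-1}$ alike. So there is a counterexample of length one while $D\not\subseteq\Sigma_E$, and one of length at most two while $\Sigma_E\ne A$.

Counterexamples of length two are thus returned only when every $q_0c$ is isolated, and the table stays settled. Once $\Sigma_E=A$, the hypothesis is correct by Lemma 4(2). Hence $E=\emptyset$, and Lemma 2 gives at most $k$ queries.

*Part 2.* By Lemma 14(2) with $I=Q$, w.h.p. the transitions on $c_1,c_2$ contain a tree of at least $n/10$ states rooted at $q_0$. Its degrees are at most three, so it has $\Omega(n)$ vertex-disjoint edges $(x,xc)$ with a common letter $c$.

Split these edges into $\lfloor n^{\varepsilon/4}\rfloor$ groups of size $\Omega(n^{1-\varepsilon/4})$, and reveal the outputs of their tails. Since $g^k\le n^{2-\varepsilon}$, each group contains, with probability $1-o(1)$, two tails that no letter separates. The outputs of the heads are independent of these, so $cc$ separates a chosen such pair with probability at least $1/2$.

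The groups are independent. Hence w.h.p. two reachable states are separated by $cc$ but by no letter. In a hypothesis built with $E=\emptyset$, distinct states differ in their output on some letter. Such a hypothesis cannot be equivalent to the target. ∎
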